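# Weighting the Crowd with Two Expectations: A Short Proof That CROWD Meets the Bayes Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

CROWD weights the clients of a federation by inverse costs that it estimates from their disagreement. Kuruzov et al. (2026) proved that, on a Gaussian crowd, its Bayes excess risk asymptotically meets the lower bound valid for all algorithms. Their argument controls the spectrum of the Gram matrix of the client biases on a high-probability event. We give a proof that needs neither the spectrum nor that event. Under inverse-cost weights, the weighted mean of the costs is their harmonic mean, so it is enough to control the biases two at a time. The analysis reduces to one deterministic inequality, two elementary expectations and a scalar recursion. The resulting bound is at most the original one, term by term. It holds in every dimension, replaces $\sqrt{n/d}$ by $\sqrt{\ln n/d}$, and shows that two probing rounds suffice for the asymptotic match.

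## 1 Introduction

Suppose that client $i$ of a federation holds the risk $f_i=f_0+\langle\beta_i,\cdot\rangle$, where $f_0$ is an unobserved truth and $\beta_i$ is a random tilt. A server that averages gradients with weights $w$ follows $\nabla f_0$ shifted by
$$\beta(w):=\sum_{i=1}^n w_i\beta_i .$$
The CROWD algorithm of Kuruzov et al. (2026), cited below as [K], tries to make this shift small by estimating every $\|\beta_i\|^2$ from the reports. The main theorem of that paper [K, Theorem 5.17] bounds the Bayes excess risk of the method. The bound meets the Bayes floor in the diffuse-prior limit [K, Corollary 5.18].

For fixed weights, the cross terms of $\|\beta(w)\|^2$ have mean zero. The learned weights depend on the tilts, and this is the difficulty of the theorem. In [K] it is resolved by bounding the cross terms for all weight vectors at once, through an operator norm. *How much of that argument is needed if only the weights that the algorithm returns have to be covered?*

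**Contributions.** The algorithm and the model are left unchanged.

1. *Pairwise angles control the cross terms* (Section 5.1). The largest cosine between two tilts replaces the operator norm, without costing a factor $n$. No random-matrix theorem is needed.
2. *One variance computation controls the estimator* (Section 5.2). Sampling noise and the interference between clients are handled together.
3. *The iterates are compared directly with the truth* (Section 5.3). On the Gaussian class the minimiser of the weighted objective never appears, so no bias-transfer lemma is needed.

Section 2 discusses earlier work, and Sections 3 and 4 recall the model and the algorithm. Section 5 states the results, including the theorem of [K] with its original constants. The appendix proves all of them and uses no result of [K].

## 2 Related work

**The original proof.** The only earlier proof known to us is the one in [K]. The table shows what takes the place of each of its parts.

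| Task | Kuruzov et al. | This paper |
|---|---|---|
| Cross terms | Lemmas 5.3 and 5.5, resting on the singular-value bound of Vershynin (2018, Theorem 4.6.1) and on Laurent and Massart (2000) | $2ab\le a^2+b^2$, and the mean of a maximum |
| Estimation | Theorem 5.1, Lemmas 5.4 and 5.7, and a lemma on products of martingales | One second moment |
| Optimisation | Lemma 5.10, localisation of the biased minimiser, and Lemma 3.2 | One recursion, by convexity of $\lVert\cdot\rVert^2$ |
| Exceptional events | Atypical norms, atypical spectrum, distant centre | Distant centre |

We keep two ideas from [K] and prove them again. One is the comparison of estimated with optimal weights [K, Lemma 5.9], which corresponds to $\lambda=0$ in our Lemma 5.1(ii). The other is the observation that query points carry no information in the lower bound.

**Unknown precisions.** Without noise, the energy estimator of CROWD has the form of the Grubbs (1948) estimator of instrument precision, with coordinates in the role of measured items. This suggests the expansion in Appendix A.2. That high dimension can substitute for repeated observations is known from Chierichetti et al. (2014). They estimate a common mean from one isotropic Gaussian sample per source when $d\gtrsim\log n$, and Compton and Valiant (2023) treat $d=2$. Those guarantees concern other estimators and lose constant or logarithmic factors, whereas the present theorem is about the exact constant.

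**Coherence.** Bounding a Gram form through its largest off-diagonal cosine is a standard device in sparse approximation (Donoho and Elad, 2003; Tropp, 2004). We combine it with the fact that inverse-cost weights equalise the products of weight and cost.

**Biased gradients and standard tools.** Ajalloeian and Stich (2020) analyse SGD with biased gradients directly against the true objective. Our recursion is a projected, quadratic version of theirs, and Appendix A.8 uses their descent inequality. The bound on an expected maximum is the usual exponential-moment argument (Boucheron et al., 2013, Section 2.5). The lower bound is the orthogonality principle of Gaussian estimation.

## 3 Problem statement

Fix $n\ge3$, $d\ge1$, $\mu,\rho>0$, $x^0\in\mathbb R^d$, and numbers $\zeta_i>0$ and $\sigma_i\ge0$. Let $\mathsf G(s)$ denote the law $\mathcal N(0,\frac sdI_d)$, whose mean squared norm is $s$. A bar over a quantity indexed by clients denotes its average over the clients.

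**Assumption 1 (Gaussian crowd).** The truth is $f_0(x)=\frac\mu2\|x-x_c\|^2$ with $x_c-x^0\sim\mathsf G(\rho^2)$. Client $i$ holds $f_i=f_0+\langle\beta_i,\cdot\rangle$ with $\beta_i\sim\mathsf G(\zeta_i^2)$. A query to client $i$ returns its gradient plus fresh $\mathsf G(\sigma_i^2)$ noise. All these random vectors are independent.

This assumption is in force except in Lemma 5.1 and Proposition 5.8. We write $q_i=\|\beta_i\|^2$ and $\mathrm{AM}=\frac1n\sum_i\zeta_i^2$. The Bayes excess risk of an algorithm with output $\hat x$ is $\mathfrak B_\rho=\mathbb E[f_0(\hat x)-\min f_0]$, the expectation being over all the randomness.

### 3.1 The oracle target

For $c\in\mathbb R^n_{>0}$ put $H(c)=(\sum_ic_i^{-1})^{-1}$. By Cauchy–Schwarz,
$$H(c)\le\sum_iu_i^2c_i\quad\text{whenever }\sum_iu_i=1,\qquad\text{with equality at }u_i=H(c)/c_i. \tag{1}$$
The benchmarks for a budget of $K$ queries per client are
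$$\Psi(K)=H\big((\zeta_i^2+\sigma_i^2/K)_i\big),\qquad \Psi_0=H\big((\zeta_i^2)_i\big),\qquad
\mathfrak B^\star_\rho(K)=\frac1{2\mu}\Big(\frac1{\mu^2\rho^2}+\frac1{\Psi(K)}\Big)^{-1}.$$

## 4 Algorithm design

We recall the two-phase method CROWD$^\star$ of [K]. Let $\mathcal X$ be the closed ball of radius $D$ about $x^0$, and let $\Pi$ be the projection onto it. The radius in [K] is $D=2\rho+\sqrt2\max_i\zeta_i/\mu$. We allow any $D\ge2\rho$.

In round $k$, client $i$ reports the average $g_i^k$ of $b$ queries at $x^{k-1}$. The server then sets $x^k=\Pi(x^{k-1}-\eta_k\sum_iw_ig_i^k)$.

**Probing.** The first $K_0$ rounds use uniform weights and arbitrary stepsizes, with $K_0\ge2$ even. Average the residual $g_i^k-\bar g^k$ over the odd rounds and over the even rounds, and let $\hat s_i$ be the inner product of the two averages.

**Weighting.** Given a horizon $T\ge1$ and a floor $\varrho>0$, put $v_i=\sigma_i^2/(bT)$ and
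$$z_i=\frac n{n-2}\Big(\hat s_i-\frac{\sum_j\hat s_j}{n(n-1)}\Big),\qquad \hat q_i=\max\{z_i,0\}, \tag{2}$$
$$\hat c_i=\max\{\hat q_i+v_i,\varrho\},\qquad \hat w_i=H(\hat c)/\hat c_i. \tag{3}$$

**Optimising.** The remaining $T$ rounds use the weights $\hat w$ and the stepsize $\alpha/\mu$, where
$$v_*=\max_iv_i,\qquad \ell=\ln(e+4\mu^2D^2/v_*),\qquad \alpha=\min\{1/2,\ \ell/T\}. \tag{4}$$
The output is $\hat x=x^{K_0+T}$. In the noiseless case $\ell=\infty$, and we read $\infty\cdot0$ as $0$.

## 5 Main theoretical results

Sections 5.1 and 5.2 bound the cost of the learned weights, and Section 5.3 turns that into a risk bound. Section 5.4 matches it from below. Section 5.5 covers the per-instance bound of [K].

### 5.1 Why pairwise angles suffice

The bias and the noise level of the learned weights are
$$\Gamma=\|\beta(\hat w)\|,\qquad N=\sum_i\hat w_i^2v_i .$$
We control them by the estimation error and the coherence,
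$$\Delta=\max_i|\hat q_i-q_i|,\qquad m=\max_{i\ne j}\frac{|\langle\beta_i,\beta_j\rangle|}{\|\beta_i\|\,\|\beta_j\|}\in[0,1].$$

**Lemma 5.1 (Inverse-cost weights).** *Let the $\beta_i$ be arbitrary nonzero vectors, let $\hat q_i,v_i\ge0$, and define $\hat w$ by (3). Put $c_i=q_i+v_i$ and, for $\lambda\in[0,1]$,*
$$V_\lambda=\sum_i\big((1-\lambda)\hat w_i^2+\lambda\hat w_i\big)c_i .$$
*Then:*

*(i) $\Gamma^2+N\le V_m$.*

*(ii) $V_\lambda\le\sum_iu_i^2c_i+\lambda\bar c+2\Delta+\varrho$ for every probability vector $u$.*

The cross terms therefore cost at most $m\bar c$. The lemma holds on every realisation and is linear in $m$ and $\Delta$, so only expectations remain to be computed.

### 5.2 The two expectations

Let $\omega_i^2=2\sigma_i^2/(bK_0)$, which is the noise level of one half of the probing phase, and put
$$A=\sum_i\Big(\sqrt2\,\zeta_i\omega_i+\big(1+\tfrac3n\big)\omega_i^2\Big).$$

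**Lemma 5.2 (Estimation error).** $\mathbb E\Delta\le(A+3\,\mathrm{AM})/\sqrt d$.

**Lemma 5.3 (Coherence).** $\mathbb E[m\bar q]\le2\,\mathrm{AM}\sqrt{\ln n/d}$.

### 5.3 The Bayes risk

**Theorem 5.4 (Risk in every dimension).** *The Bayes excess risk of CROWD$^\star$ satisfies*
$$2\mu\,\mathfrak B_\rho\le\Psi(bT)+8\,\mathrm{AM}\sqrt{\frac{\ln n}d}+\frac{2A}{\sqrt d}+\varrho+(1+\ell)v_*+4\mu^2D^2\big(e^{-T/2}+e^{-d/2}\big). \tag{5}$$

To state the original theorem we need its notation, which plays no part in the proof of (5). For $\delta\in(0,1)$ and the absolute constant $C>0$ of [K], let
$$\epsilon_0=2\sqrt{\frac{\ln(4n/\delta)}d}+\frac{2\ln(4n/\delta)}d,\qquad
\epsilon_1=C\Big(\sqrt{\frac nd}+\sqrt{\frac{\ln(4/\delta)}d}\Big),\qquad
\epsilon_2=\frac{\epsilon_0+\epsilon_1}{1-\epsilon_0},$$
$$C_n=\frac{n^2-2}{(n-1)(n-2)},\qquad s_i=\Big(1-\frac2n\Big)\zeta_i^2+\frac{\mathrm{AM}}n,\qquad
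\vartheta_i^2=\frac2{bK_0}\Big(\sigma_i^2+\frac1{n^2}\sum_j\sigma_j^2\Big).$$
Let also $a(K_0)=\sum_i(2\sqrt{s_i}\,\vartheta_i+\sqrt2\,\vartheta_i^2)$, $\bar V=\max_i\sigma_i^2/b$ and $\ell_T=1+\ell$.

**Corollary 5.5 (Theorem 5.17 of [K]).** *If $\epsilon_0\le\frac12$, then for every $\epsilon_T>0$ the risk of CROWD$^\star$ satisfies*
$$\begin{aligned}
\mathfrak B_\rho\le{}&\frac{(1+\epsilon_T)(1+\epsilon_2)(1+\epsilon_0)}{2\mu}\Big[\Psi(bT)+2C_na(K_0)+6C_n\epsilon_2\mathrm{AM}+2\varrho\Big]\\
&+(1+\epsilon_T^{-1})\frac\mu2\Big(4D^2e^{-T/2}+\frac{\ell_T\bar V}{\mu^2T}\Big)+2\mu(D^2+\rho^2)\big(\delta+e^{-d/8}\big).
\end{aligned}$$

The further hypotheses $\epsilon_1\le1$ and $\epsilon_2<1$ of [K], which force $d\gtrsim n$, are not needed.

### 5.4 A matching lower bound

**Proposition 5.6 (The floor; Theorem 5.15 of [K]).** *Every algorithm that makes at most $K$ queries per client has $\mathfrak B_\rho\ge\mathfrak B_\rho^\star(K)$. The algorithm may be adaptive and randomised, and may know all the parameters. Its worst-case risk over fixed centres is therefore at least $\Psi(K)/(2\mu)$.*

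*If the algorithm is also given the vectors $\beta_i-\bar\beta$, both bounds hold with $\Psi_0+s^2$ in place of $\Psi(K)$, where $s^2=(\sum_iK/\sigma_i^2)^{-1}$.*

**Corollary 5.7 (Matching at every probing length).** *Run CROWD$^\star$ with $\varrho=1/T$, and hold $n,b,\mu,\zeta,\sigma,\rho,D$ fixed. The ratio $r=\mathfrak B_\rho/\mathfrak B_\rho^\star(b(K_0+T))$ is at least one, and*
$$\limsup_{\min(d,T)\to\infty}\ \sup_{K_0\in\{2,4,\dots\}}r\ \le\ 1+\frac{\Psi_0}{\mu^2\rho^2}.$$
*In particular, if $\epsilon>0$ and $\rho^2\ge2\Psi_0/(\mu^2\epsilon)$, then $r\le1+\epsilon$ for all large $d$ and $T$ and every $K_0$.*

This contains Corollary 5.18 of [K], in which $T$, $K_0$ and $d$ tend to infinity one after another. Here $K_0=2$ is enough, and $d$ and $T$ may grow at any relative rate.

### 5.5 The per-instance bound

The conditional guarantee of [K] also follows from Lemma 5.1. Nothing above depends on it.

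Let $f_0$ be any $\mu$-strongly convex and $L$-smooth function on $\mathbb R^d$, and let the tilts be fixed nonzero vectors. Given the past, the noises in the reports $g_i^k$ are centred, independent across clients, and have second moments at most $\sigma_i^2/b$. Let $\kappa$ be the operator norm of the matrix of cosines between the tilts, with its diagonal set to zero.

Run the method without projection. Let $R$, determined by the end of probing, bound the distance from $x^{K_0}$ to the minimiser of $\sum_i\hat w_if_i$. Replace the choices in (4) by $\ell=\ln(e+\mu^2R^2/N)$ and $\alpha=\min\{\mu/(2L),\ell/T\}$.

**Proposition 5.8 (Theorem 5.11 of [K]).** *Conditionally on the probing phase, for every $\epsilon>0$,*
$$2\mu\,\mathbb E[f_0(\hat x)-\min f_0]\le(1+\epsilon^{-1})L^2\Big(R^2e^{-\mu T/(2L)}+\frac{(1+\ell)N}{\mu^2}\Big)+(1+\epsilon)(1+\kappa)\big(H(q+v)+2\Delta+\varrho\big).$$

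## 6 Discussion and limitations

The matching theorem does not require the normalised Gram matrix of the tilts to be close to the identity in operator norm. The bound (5) holds even for $n>d$, when that matrix is singular. Pairwise control suffices because the algorithm gives small weight to clients of large estimated cost.

**Limitations.** The factor $d^{-1/2}$ in front of $A$, and hence the sufficiency of two probing rounds, uses the isotropic noise of Assumption 1. The estimation lemma of [K] allows more general noise, which its main theorem does not require. The error terms in (5) are additive, and we do not claim that their rates are optimal. The anytime, non-linear and partial-participation results of [K] are not treated here.

## A Proofs for Section 5

Sections A.1–A.4 prove the main bound, and Section A.5 compares it with the original one.

### A.1 Proof of Lemma 5.1

*(i)* For $i\ne j$ we have $\langle\beta_i,\beta_j\rangle\le m(q_i+q_j)/2$. Since $\sum_{j\ne i}\hat w_j=1-\hat w_i$,
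$$\Gamma^2\le\sum_i\big(\hat w_i^2+m\hat w_i(1-\hat w_i)\big)q_i .$$
The coefficient of $q_i$ is the one in $V_m$, and it is at least $\hat w_i^2$. Adding $N$ gives the claim.

*(ii)* By (3), $c_i-\Delta\le\hat c_i\le c_i+\Delta+\varrho$ and $\hat w_i\hat c_i=H(\hat c)$ for every $i$. The coefficients in $V_\lambda$ sum to at most one, so
$$V_\lambda\le(1-\lambda)H(\hat c)+\lambda\,nH(\hat c)+\Delta .$$
Apply (1) to $\hat c$, first with $u$ and then with uniform weights:
$$H(\hat c)\le\sum_iu_i^2c_i+\Delta+\varrho,\qquad nH(\hat c)\le\bar c+\Delta+\varrho .$$
Substituting these two bounds gives the claim. ∎

### A.2 Proof of Lemma 5.2

*Step 1: expansion.* Let $\nu_i,\nu_i'$ be the average noises of client $i$ over the odd and the even probing rounds. They are independent with law $\mathsf G(\omega_i^2)$. Put $y_i=\beta_i+\nu_i$ and $y_i'=\beta_i+\nu_i'$. The term $\nabla f_0$ is common to all reports of a round, so $\hat s_i=\langle y_i-\bar y,\,y_i'-\bar y'\rangle$.

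Write $S_{jl}=\frac12(\langle y_j,y_l'\rangle+\langle y_l,y_j'\rangle)$ and $O=2\sum_{j<l}S_{jl}$. Then
$$\hat s_i=\Big(1-\frac2n\Big)S_{ii}-\frac2n\sum_{j\ne i}S_{ij}+\frac{\operatorname{tr}S+O}{n^2},\qquad
\sum_j\hat s_j=\frac{(n-1)\operatorname{tr}S-O}n .$$
Substituting in (2) cancels the trace and leaves
$$z_i=S_{ii}+e_i,\qquad e_i=-\frac2{n-1}\sum_{j\ne i}S_{ij}+\frac2{(n-1)(n-2)}\sum_{\substack{j<l\\ j,l\ne i}}S_{jl}.$$
Since $q_i\ge0$, clipping $z_i$ at zero cannot increase its error. Hence $\Delta\le\sum_i|S_{ii}-q_i|+\|e\|_2$.

*Step 2: second moments.* Independent vectors with laws $\mathsf G(s)$ and $\mathsf G(t)$ have mean squared inner product $st/d$. From $S_{ii}-q_i=\langle\beta_i,\nu_i+\nu_i'\rangle+\langle\nu_i,\nu_i'\rangle$ we therefore get
$$\mathbb E|S_{ii}-q_i|\le(\sqrt2\,\zeta_i\omega_i+\omega_i^2)/\sqrt d .$$
With $t_j=\zeta_j^2+\omega_j^2$, the same fact gives $\mathbb ES_{jl}^2\le t_jt_l/d$ for $j<l$.

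The $S_{jl}$ with $j<l$ are orthogonal in $L^2$. Indeed, for two different pairs some client $h$ belongs to exactly one of them. Negating $(y_h,y_h')$ preserves the joint law and changes the sign of the product.

The squared coefficients of a given $S_{jl}$ in $e_1,\dots,e_n$ add up to $\frac8{(n-1)^2}+\frac4{(n-1)^2(n-2)}\le\frac{12}{(n-1)^2}$. Using $\sum_{j<l}t_jt_l\le\binom n2\bar t^{\,2}$ and $n\ge3$,
$$\mathbb E\|e\|_2^2\le\frac{6n}{n-1}\cdot\frac{\bar t^{\,2}}d\le\frac{9\bar t^{\,2}}d .$$
Thus $\mathbb E\|e\|_2\le3(\mathrm{AM}+\frac1n\sum_i\omega_i^2)/\sqrt d$. Adding the diagonal terms gives the lemma. ∎

### A.3 Proof of Lemma 5.3

The direction of an isotropic Gaussian vector is uniform and independent of its length. Hence $\mathbb E[m\bar q]=\mathrm{AM}\cdot\mathbb Em$, and each cosine has the law of $X=\gamma_1/\|\gamma\|$ with $\gamma\sim\mathsf G(1)$.

The same independence and Jensen's inequality give $\mathbb E\gamma_1^{2k}=\mathbb E\|\gamma\|^{2k}\,\mathbb EX^{2k}\ge\mathbb EX^{2k}$. Odd moments vanish, so $\mathbb Ee^{\pm tX}\le\mathbb Ee^{t\gamma_1}=e^{t^2/(2d)}$. Summing over pairs and signs, for $t>0$,
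$$e^{t\,\mathbb Em}\le\mathbb Ee^{tm}\le n^2e^{t^2/(2d)} .$$
The choice $t=2\sqrt{d\ln n}$ gives $\mathbb Em\le2\sqrt{\ln n/d}$. ∎

### A.4 Proof of Theorem 5.4

We have $2\mu\mathfrak B_\rho=\mu^2\mathbb E\|\hat x-x_c\|^2$. We split this expectation according to whether the ball contains the centre.

*Step 1: the recursion.* Condition on the centre, the tilts and the probing phase, and suppose that $x_c\in\mathcal X$. Put $h_t=\mu(x^{K_0+t}-x_c)$, so that $\|h_0\|\le2\mu D$. The projection does not increase the distance to $x_c$, so
$$\|h_t\|\le\|(1-\alpha)h_{t-1}-\alpha\beta(\hat w)-\alpha\xi_t\| .$$
Here $\xi_t$ is the weighted noise of the round. Given the past, it has mean zero and second moment $TN$. By convexity of the squared norm, the conditional means $a_t=\mathbb E\|h_t\|^2$ satisfy
$$a_t\le(1-\alpha)a_{t-1}+\alpha\Gamma^2+\alpha^2TN,\qquad\text{whence}\qquad a_T\le4\mu^2D^2e^{-\alpha T}+\Gamma^2+\alpha TN .$$
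By (4), $4\mu^2D^2e^{-\alpha T}\le4\mu^2D^2e^{-T/2}+v_*$. Since $\ell\ge1$ and $N\le v_*$, also $\alpha TN\le\ell N\le N+(\ell-1)v_*$. Therefore
$$a_T\le\Gamma^2+N+\ell v_*+4\mu^2D^2e^{-T/2}. \tag{6}$$

*Step 2: averaging.* The right side of (6) is nonnegative, so its full expectation bounds the contribution of the event $x_c\in\mathcal X$. Apply Lemma 5.1 with $\lambda=m$ and the deterministic weights $u_i=\Psi(bT)/(\zeta_i^2+v_i)$. We have $\mathbb E\sum_iu_i^2c_i=\Psi(bT)$ and $m\bar c\le m\bar q+v_*$. Lemmas 5.2 and 5.3, together with $\ln n\ge1$, give
$$\mathbb E[\Gamma^2+N]\le\Psi(bT)+8\,\mathrm{AM}\sqrt{\ln n/d}+2A/\sqrt d+\varrho+v_* . \tag{7}$$

*Step 3: a distant centre.* Put $U=\|x_c-x^0\|^2/(4\rho^2)$, so that $4dU\sim\chi_d^2$ and $\mathbb Ee^{dU}=2^{d/2}$. If $x_c\notin\mathcal X$, then $U\ge1$ and
$$\|\hat x-x_c\|^2\le4\|x_c-x^0\|^2=16\rho^2U\le4D^2e^{d(U-1)} .$$
This event thus contributes at most $4\mu^2D^2\,2^{d/2}e^{-d}\le4\mu^2D^2e^{-d/2}$. Together with (6) and (7), this proves (5). ∎

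### A.5 Proof of Corollary 5.5

Multiply the claimed bound by $2\mu$ and drop the factors $1+\epsilon_T$, $1+\epsilon_2$, $1+\epsilon_0$ and $1+\epsilon_T^{-1}$, each of which exceeds one. What remains still dominates (5), term by term.

- We have $C_n\ge\frac n{n-2}$ and $C_n=1+\frac{3n-4}{(n-1)(n-2)}\ge1+\frac3n$. The first inequality gives $C_n\sqrt{s_i}\ge\zeta_i$. Since $\vartheta_i\ge\omega_i$, it follows that $C_na(K_0)\ge A\ge A/\sqrt d$.
- From $\epsilon_2\ge\epsilon_0\ge2\sqrt{\ln n/d}$ we get $6C_n\epsilon_2\ge8\sqrt{\ln n/d}$.
- Finally, $\ell_T\bar V/T=(1+\ell)v_*$, $\;2\varrho\ge\varrho$ and $(D^2+\rho^2)(\delta+e^{-d/8})\ge D^2e^{-d/2}$.

The terms $\Psi(bT)$ and $4\mu^2D^2e^{-T/2}$ occur on both sides. ∎

### A.6 Proof of Proposition 5.6

*Step 1: the data.* Put $\theta_0=\mu(x_c-x^0)$ and $P=\mu^2\rho^2$. Draw in advance the noise $\varepsilon_{ik}$ of the $k$th query to client $i$, for all $k\le K$, and let $\varepsilon_i=\frac1K\sum_k\varepsilon_{ik}$. That query, made at $x$, returns $\mu(x-x^0)+Z_{ik}$, where
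$$Z_{ik}=\beta_i+\varepsilon_{ik}-\theta_0 .$$
The output is therefore a function of the data $(Z_{ik})$ and an independent random seed.

*Step 2: an unobservable component.* Put $J=\Psi(K)$, $u_i=J/(\zeta_i^2+\sigma_i^2/K)$ and $\theta=\sum_iu_i(\beta_i+\varepsilon_i)$. Then:

- (a) $\theta\sim\mathsf G(J)$, independently of $\theta_0$.
- (b) $\theta$ has covariance $\frac JdI_d$ with every $\beta_i+\varepsilon_{ik}$.
- (c) $\theta-\theta_0=\frac1K\sum_{i,k}u_iZ_{ik}$ is a function of the data.

By (a) and (b), the vector $Y=(P\theta+J\theta_0)/(P+J)$ is uncorrelated with the data. All these vectors are jointly Gaussian, so $Y$ is independent of the data and the seed. By (c), $Y-\theta_0=\frac P{P+J}(\theta-\theta_0)$ is a function of the data. Hence $\mu(\hat x-x_c)+Y$ is a function of the data and the seed, and
$$2\mu\mathfrak B_\rho=\mathbb E\|\mu(\hat x-x_c)\|^2\ge\mathbb E\|Y\|^2=\frac{PJ}{P+J}.$$
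This is the Bayes bound. The worst-case risk is at least the Bayes risk for every $\rho$, and we let $\rho\to\infty$.

*Step 3: known disagreements.* Add the vectors $\beta_i-\bar\beta$ to the data. Take $u_i=\Psi_0/\zeta_i^2$ and $u_i'=s^2K/\sigma_i^2$. If some $\sigma_i=0$, then $s^2=0$ and we let $u'$ be the unit mass at one such client.

Put $\theta=\sum_i(u_i\beta_i+u_i'\varepsilon_i)$ and $J=\Psi_0+s^2$. Then (a) and (b) hold. So does (c), because
$$\theta-\theta_0=\frac1K\sum_{i,k}u_i'Z_{ik}+\sum_i(u_i-u_i')(\beta_i-\bar\beta).$$
Since $\theta$ has the same covariance with every $\beta_i$, the vector $Y$ is also uncorrelated with the added data. Step 2 now applies. ∎

### A.7 Proof of Corollary 5.7

Proposition 5.6 gives $r\ge1$. The number $A$ is largest at $K_0=2$, and $(1+\ell)v_*=O(\ln T/T)$. The right side of (5) therefore tends to $\Psi_0$ as $\min(d,T)\to\infty$, uniformly in $K_0$. Since $\Psi(K)\ge\Psi_0$, we have $2\mu\mathfrak B^\star_\rho(K)\ge\Psi_0/(1+\Psi_0/(\mu^2\rho^2))$ for every $K$. Dividing gives the claim. ∎

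### A.8 Proof of Proposition 5.8

Condition on the probing phase and put $\eta=\alpha/\mu\le1/L$. For one step from $x$ to $x^+$, with $g=\nabla f_0(x)$, smoothness gives
$$\mathbb Ef_0(x^+)-f_0(x)\le-\eta\langle g,g+\beta(\hat w)\rangle+\frac\eta2\|g+\beta(\hat w)\|^2+\frac{L\eta^2}2TN
=\frac\eta2\big(\Gamma^2-\|g\|^2\big)+\frac{L\eta^2}2TN .$$
Strong convexity gives $\|g\|^2\ge2\mu(f_0(x)-\min f_0)$. So $a_t=2\mu\,\mathbb E[f_0(x^{K_0+t})-\min f_0]$ satisfies $a_t\le(1-\alpha)a_{t-1}+\alpha\Gamma^2+\frac L\mu\alpha^2TN$, and
$$a_T\le\Gamma^2+(1-\alpha)^T(a_0-\Gamma^2)+\frac L\mu\,\ell N .$$
At the minimiser of $\sum_i\hat w_if_i$ the gradient of $f_0$ is $-\beta(\hat w)$. Hence
$$a_0\le\|\nabla f_0(x^{K_0})\|^2\le(\Gamma+LR)^2\le(1+\epsilon)\Gamma^2+(1+\epsilon^{-1})L^2R^2 .$$
The choice of $\alpha$ gives $(1-\alpha)^TR^2\le R^2e^{-\mu T/(2L)}+N/\mu^2$. Using $L\ge\mu$, we obtain
$$a_T\le(1+\epsilon)\Gamma^2+(1+\epsilon^{-1})L^2\Big(R^2e^{-\mu T/(2L)}+\frac{(1+\ell)N}{\mu^2}\Big).$$
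Finally, $\Gamma^2\le(1+\kappa)\sum_i\hat w_i^2q_i\le(1+\kappa)V_0$ by the definition of $\kappa$. Lemma 5.1(ii), with the minimiser in (1), gives $V_0\le H(q+v)+2\Delta+\varrho$. ∎
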